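\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\br}{\mathbf{r}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{The Exact Stability Region of Threshold Poisson Autoregressions of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a self-excited threshold Poisson autoregression is stable. The order, the delay and the number of regimes are arbitrary, and buffered and hysteretic switching are allowed. If every regime gives positive weight to the first lag, a stationary solution exists if and only if the autoregressive coefficients of the upper regime sum to less than one. The coefficients of the other regimes may be arbitrarily large, so the contraction condition of earlier work is not needed. On the whole stability region the stationary law is unique and has an exponential moment, a strong law of large numbers holds from every initial state, and the counts are geometrically $\beta$-mixing. For the first order model the finite exponential moments are identified exactly. Under explicit identifiability conditions, the maximum likelihood estimator of the ordinary threshold model with positive coefficients is consistent and asymptotically normal throughout the region, with no invertibility constraint on the parameter space.
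\end{abstract}

\section{Introduction}

Many models for count data take the observation $Y_t$ to be conditionally Poisson, with an intensity $\lambda_t$ that is updated from past intensities and past counts. The basic example is the linear Poisson autoregression of \citet{FLO} and \citet{FRT}. Because the counts are discrete and the intensity is not, the underlying Markov chain is in general not irreducible. Its ergodic theory has therefore been built on contraction assumptions, as in \citet{Neu}.

\citet{WLYDL} studied the self-excited threshold Poisson autoregression (SETPAR), in which
\begin{equation}\label{first}
\lambda_t=\begin{cases} d_1+a_1\lambda_{t-1}+b_1Y_{t-1}, & Y_{t-1}\le r,\\ d_2+a_2\lambda_{t-1}+b_2Y_{t-1}, & Y_{t-1}>r,\end{cases}
\end{equation}
with positive coefficients. Their main result, Theorem 2.3, assumes $a_1<1$ and $a_2+b_2<1$. It gives a unique invariant law, moments of all orders, and a strong law of large numbers for functions of polynomial growth. Their likelihood theory also assumes $b_1<1$, a restriction they conjectured could be lifted. Related stationarity results are due to \citet{WMH} and \citet[Proposition 14]{DDM}.

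The condition $a_1<1$ makes two intensity paths fed with the same counts approach each other at every step, and later work has kept a condition of this kind. \citet{DN} cover threshold models of higher order under a drift condition and a contraction in the lagged intensities, and obtain $\beta$-mixing at the rate $\rho^{\sqrt n}$. \citet{DNT} let the contraction hold on average over an exogenous environment, and \citet{SDR} treat models of general order under an invertibility assumption. For first order softplus models, \citet{LZ} find the exact stationarity region and prove geometric mixing below the unit root, when the coefficient of the lagged intensity is less than one in modulus. \citet{MLT} give likelihood asymptotics for buffered and hysteretic versions of \eqref{first}. They do not require $b_1<1$, but they keep $a_1<1$ and assume stationarity and ergodicity. The closest precedent we know for $a_1>1$ is Remark 15 of \citet{DDM}. For $r=0$ and a common intercept $d$, it verifies their coupling condition when $a_2<1$ and $a_2+(a_1-a_2)e^{-d}<1$.

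We show that no upper bound on the coefficients of the lower regimes is needed, at any order, and that the remaining condition on the upper regime is necessary. In particular, \eqref{first} is stable exactly when $a_2+b_2<1$. This parallels the real-valued first order threshold autoregression, whose ergodicity depends only on its outer regimes \citep{CPTW}. The main observation is that a positive intercept forces the recursion to forget its past whenever the intensity does not escape to infinity. It is a pathwise and quantitative form of the principle, used by \citet{BP} for GARCH, that a nonnegative stationary solution forces a negative Lyapunov exponent. We combine it with a coupling of the counts in the manner of \citet{DDM} and \citet{DN}. The same observation removes the invertibility constraint usually placed on the parameter space in likelihood estimation; see \citet{BGKW} for that constraint.

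Section~\ref{sec:model} states the stability results and Section~\ref{sec:mle} treats estimation. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:disc} lists some open questions. The theorems are proved in the Appendix.

\section{The model and its properties}\label{sec:model}

Write $\N=\{0,1,2,\dots\}$, and fix orders $p,q\ge1$ and a number $m\ge2$ of regimes. Let $\F_t$ be the history up to time $t$, including the initial state.

\begin{definition}\label{def}
The counts $\{Y_t\}$ follow a SETPAR$(p,q)$ model if $\mathcal L(Y_t\mid\F_{t-1})=\mathrm{Poisson}(\lambda_t)$, where
\begin{equation}\label{model}
\lambda_t=d_{J_t}+\sum_{j=1}^pa_{J_t,j}\lambda_{t-j}+\sum_{j=1}^qb_{J_t,j}Y_{t-j},\qquad J_t=\Phi(J_{t-1},Y_{t-1},\dots,Y_{t-q}),
\end{equation}
the rule $\Phi$ takes values in $\{1,\dots,m\}$, and the following hold.
\begin{itemize}
\item[(M1)] There is $r\in\N$ such that $\Phi(i,y_1,\dots,y_q)=m$ whenever $\min_jy_j>r$.
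\item[(M2)] For all $i,j$ we have $d_i>0$, $a_{ij}\ge0$, $b_{ij}\ge0$ and $a_{i1}+b_{i1}>0$.
\end{itemize}
\end{definition}

We call regime $m$ the upper regime and put
\[
\gamma=\sum_{j=1}^pa_{mj}+\sum_{j=1}^qb_{mj}.
\]
The ordinary threshold rule, with delay $1\le\tau\le q$ and integer thresholds $-1=r_0<r_1<\dots<r_{m-1}<r_m=\infty$, is
\begin{equation}\label{rule}
J_t=i\quad\text{if}\quad r_{i-1}<Y_{t-\tau}\le r_i.
\end{equation}
Longer delays are obtained by adding zero coefficients. Condition (M1) also holds for the buffered and hysteretic rules in \citet{MLT}, and for thresholds on a moving average of the counts.

The vector
\[
X_t=(\lambda_t,\dots,\lambda_{t-p+1},Y_t,\dots,Y_{t-q+1},J_t)
\]
is a Markov chain on $\mathsf X=[0,\infty)^p\times\N^q\times\{1,\dots,m\}$. We use the $\ell^1$ norm $|\cdot|$, so that $|x|\ge1$ on $\mathsf X$. Following \citet{FRT}, take independent unit rate Poisson processes $\{N_t\}$ and set $Y_t=N_t(\lambda_t)$. This defines the chains $X^x_t$ with $X_0^x=x$ on one probability space. As in \citet{Duflo}, a chain is called \emph{stable} if there is a probability measure to which its empirical distributions converge weakly, almost surely, for every initial distribution.

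\begin{theorem}\label{main}
For the model of Definition~\ref{def}, the following are equivalent: (a) $\gamma<1$; (b) $\{X_t\}$ is stable; (c) $\{X_t\}$ has an invariant probability measure. When they hold, there are $C<\infty$ and $\rho\in(0,1)$ with the following properties.
\begin{enumerate}
\item The invariant probability measure $\mu$ is unique, and $\int e^{h|x|}\mu(dx)<\infty$ for some $h>0$. The stationary chain can be written as a fixed measurable function of $(N_t,N_{t-1},\dots)$, and is ergodic.
\item Let $T$ be the supremum of the times $t\ge1$ with $(Y_t^x,J_t^x)\ne(Y_t^{x'},J_t^{x'})$, where $\sup\emptyset=0$. For all $x,x'\in\mathsf X$ and $n\ge0$,
\[
P(T\ge n)+\E|X_n^x-X_n^{x'}|\le C(|x|+|x'|)^3\rho^n.
\]
\item The stationary count process is $\beta$-mixing, with $\beta(n)\le C\rho^n$.
\item Let $h>0$ satisfy $\int e^{h|x|}\mu(dx)<\infty$. If $\phi$ is measurable and $\mu$-a.e.\ continuous, and $e^{-h|x|}\phi(x)$ is bounded, then $n^{-1}\sum_{t=1}^n\phi(X_t)\to\mu(\phi)$ a.s.\ for every initial distribution.
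\end{enumerate}
\end{theorem}

Mixing is asserted for the counts only, since the intensity of a Poisson autoregression need not be strongly mixing \citep[Remark 3]{Neu}. For the original model the theorem takes the following form.

\begin{corollary}\label{cor}
In model \eqref{first}, let $a_1,b_1>0$ be arbitrary. The chain $\{\lambda_t\}$ has an invariant probability measure if and only if $a_2+b_2<1$. In that case the measure is unique and has an exponential moment, $\{\lambda_t\}$ and $\{(\lambda_t,Y_t)\}$ are stable, and conclusions 2--4 of Theorem~\ref{main} hold.
\end{corollary}

Although $a_1$ has no effect on stability, it can determine the tail of the stationary law.

\begin{theorem}\label{tail}
In model \eqref{first}, assume $a_2+b_2<1$. Put $h_1=1/(a_1-1)$ if $a_1>1$, and $h_1=\infty$ otherwise. Let $h_2$ be the unique positive root of $a_2h+e^{b_2h}-1=h$. Then, under the stationary law,
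\[
\E e^{h\lambda_t}<\infty\quad\text{if and only if}\quad h<\min(h_1,h_2).
\]
\end{theorem}

\section{Parameter estimation by maximum likelihood}\label{sec:mle}

In this section the regimes follow \eqref{rule}, with $m,p,q,\tau$ known. The unknown parameters are $\br=(r_1,\dots,r_{m-1})$ and the column vector $\theta$ with blocks
\[
\theta^{(i)}=(d_i,a_{i1},\dots,a_{ip},b_{i1},\dots,b_{iq})^\intercal,\qquad i=1,\dots,m.
\]
Given $Y_1,\dots,Y_n$, compute $\tilde\lambda_t(\br,\theta)$ from \eqref{model}, using any fixed nonnegative presample values. The estimator $(\hat\br,\hat\theta)$ maximizes
\[
\tilde\ell(\br,\theta)=\sum_{t=1}^n\{Y_t\log\tilde\lambda_t(\br,\theta)-\tilde\lambda_t(\br,\theta)\}
\]
over $\mathcal R\times\mathcal D$. Here $\mathcal R$ is a finite set of threshold vectors, and $\mathcal D$ is \emph{any} compact subset of $(0,\infty)^{m(1+p+q)}$.

If $Y_{t-\tau}=y$, the intercept and the remaining slopes in regime $i$ form the vector
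\[
f_i(y)=\big(d_i+b_{i\tau}y,\ (a_{ij})_{j\le p},\ (b_{ij})_{j\ne\tau}\big).
\]

\noindent{\sc Assumptions:}
\begin{itemize}
\item[(A1)] The data come from the model, with any initial distribution. The true parameter $(\br^0,\theta^0)$ lies in $\mathcal R\times\mathcal D$ and has $\gamma<1$.
\item[(A2)] At the true parameter: (i) every regime contains at least two integers; (ii) $A(z)=1-\sum_ja_{mj}z^j$ and $B(z)=\sum_jb_{mj}z^j$ have no common zero; (iii) $f_i(y)\ne f_{i+1}(y)$ for $y\in\{r_i,r_i+1\}$ and $1\le i<m$.
\end{itemize}

\begin{remark}
Assumption (A2) serves only for identification. Part (ii) is automatic if $q=1$, and part (iii) is not needed if $\br^0$ is known. For model \eqref{first}, (A2) says that $r\ge1$ and that, if $a_1=a_2$, the lines $d_1+b_1y$ and $d_2+b_2y$ meet neither at $r$ nor at $r+1$. These conditions are not listed by \citet{WLYDL}, but they cannot be avoided. If $r=0$, then $b_1$ does not enter the model. If $a_1=a_2$ and the lines meet at $r$ or $r+1$, then a neighbouring threshold defines the same model.
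\end{remark}

\begin{theorem}\label{cons}
Under (A1) and (A2), $(\hat\br,\hat\theta)\to(\br^0,\theta^0)$ a.s.
\end{theorem}

Let $\lambda_t(\theta)$ be the intensity computed with thresholds $\br^0$ from the infinite past of the stationary counts; it is defined in \eqref{series} below. Put
\[
G=\E\Big[\frac1{\lambda_t}\frac{\partial\lambda_t}{\partial\theta}\frac{\partial\lambda_t}{\partial\theta^\intercal}\Big]_{\theta^0},\qquad
\widehat G=\frac1n\sum_{t=1}^n\Big[\frac1{\tilde\lambda_t}\frac{\partial\tilde\lambda_t}{\partial\theta}\frac{\partial\tilde\lambda_t}{\partial\theta^\intercal}\Big]_{(\hat\br,\hat\theta)}.
\]

\begin{theorem}\label{clt}
Assume (A1) and (A2), and let $\theta^0$ be interior to $\mathcal D$. Then $G$ is finite and positive definite, $\widehat G\to G$ a.s., and
\[
\sqrt n(\hat\theta-\theta^0)\xrightarrow{d}N(0,G^{-1}).
\]
\end{theorem}

For identifiable models \eqref{first}, these theorems confirm the conjecture of \citet{WLYDL} about $b_1\ge1$, and they cover $a_1\ge1$ as well. The set $\mathcal D$ may contain points at which $\tilde\lambda_t$ diverges.

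\section{Examples}\label{sec:ex}

\subsection{An expanding lower regime}
The second simulation design of \citet{WLYDL} has $a_1=0.8$, $a_2=0.2$ and $b_2=0.1$, which gives $h_2\approx33$. By Corollary~\ref{cor}, the model stays stable however far $a_1$ is raised. By Theorem~\ref{tail}, the critical exponent stays at $h_2$ until $a_1=1+1/h_2\approx1.03$, and equals $1/(a_1-1)$ beyond that point. At $a_1=1.5$ it has fallen to $2$.

\subsection{The role of the first lag}
The requirement $a_{i1}+b_{i1}>0$ in (M2) cannot simply be deleted. Consider
\[
\lambda_t=\begin{cases}1+a\lambda_{t-2},&Y_{t-1}\le r,\\ 1+\lambda_{t-2}/2,&Y_{t-1}>r,\end{cases}
\]
started from $\lambda_{-1}=2$, $\lambda_0=1$ and $Y_0>r$. Let $\xi_j=a$ if $N_{2j-1}(2)\le r$, and $\xi_j=1/2$ otherwise. Put $z_0=1$ and $z_j=1+\xi_jz_{j-1}$. For large $a$ we have $\E\log\xi_j>0$, so $z_j$ grows exponentially a.s. The processes $N_{2j}$ are independent of $\{z_j\}$. Hence, with positive probability, $N_{2j}(z_j)>r$ for all $j\ge1$. On that event, induction gives $\lambda_{2j-1}=2$ and $\lambda_{2j}=z_j\to\infty$. The chain is therefore not stable, although $\gamma=1/2$.

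\section{Discussion}\label{sec:disc}

Several questions are left open. Without the first-lag condition, the last example suggests that stability depends on Lyapunov exponents involving all the regimes. At $\gamma=1$ we exclude a stationary solution, as is known for the linear first order model \citep{Michel}, but we do not separate null recurrence from transience. The likelihood theory is proved for the rule \eqref{rule} with positive coefficients, and other switching rules need their own identification arguments. Finally, the proofs use the concentration of the Poisson law around a large mean. They do not cover the negative binomial law with fixed size.

\section{Appendix}

The constants $C<\infty$ and $\rho\in(0,1)$ may change from line to line. They do not depend on time or, unless stated, on the initial state. The transition kernel of $\{X_t\}$ is $\mathbf P$, and $\|\cdot\|_\nu$ is the $L_\nu$ norm. Put
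\[
n_0=\max(p,q),\qquad d_0=\min_id_i,\qquad \kappa_0=\min\{1,\min_i(a_{i1}+b_{i1})\},
\]
and let $K_0$ be the maximum of $1$ and all the coefficients. We write $\pi(y\mid\lambda)$ for the Poisson probabilities, and use the standard bound
\begin{equation}\label{bern}
P(|N_t(\lambda)-\lambda|\ge w)\le2\exp\{-w^2/(2\lambda+2w)\},\qquad w>0.
\end{equation}

Given a sequence of regimes, define $g_{t,s}=0$ for $t<s$, $g_{s,s}=1$, and
\[
g_{t,s}=\sum_{j=1}^pa_{J_t,j}\,g_{t-j,s}\quad(t>s),\qquad\Gamma_{t,u}=\sum_{s=u+1}^{u+p}g_{t,s}.
\]
If $t>u$ and $z_s=c_s+\sum_ja_{J_s,j}z_{s-j}$ for $u<s\le t$, then by linearity
\begin{equation}\label{vc}
z_t=\sum_{s=u+1}^tg_{t,s}c_s+\sum_{s=u+1}^{u+p}g_{t,s}\sum_{j=s-u}^pa_{J_s,j}z_{s-j}.
\end{equation}
The last term is at most $K_0(|z_u|+\dots+|z_{u-p+1}|)\Gamma_{t,u}$ in modulus.

\subsection{Proof of Theorem~\ref{main}}

Five lemmas are needed. The first is deterministic, and takes the place of a contraction assumption.

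\begin{lemma}\label{path}
Let $d>0$, and let a nonnegative real sequence satisfy $z_t\ge d+\sum_ja_{J_t,j}z_{t-j}$ for $t\ge s$. Put $\Lambda_t=z_t+\dots+z_{t-p+1}$. Then
\[
g_{t,s}\le\frac{z_t}{d}\exp\Big(-\frac dp\sum_{v=s+p}^t\frac1{\Lambda_v}\Big),\qquad t\ge s.
\]
\end{lemma}

\begin{proof}
Put $w_t=g_{t,s}/z_t$ for $t\ge s$ and $w_t=0$ for $t<s$. Let $M_t=\max(w_t,\dots,w_{t-p+1})$, so that $M_s\le1/d$. For $t>s$,
\[
w_t=\sum_j\frac{a_{J_t,j}z_{t-j}}{z_t}\,w_{t-j}\le\Big(1-\frac d{z_t}\Big)M_{t-1}.
\]
Hence $M_t$ is nonincreasing for $t\ge s$, and $M_v\le e^{-d/\Lambda_v}M_{v-p}$ for $v\ge s+p$. Multiply these inequalities over the $v\in[s+p,t]$ in one residue class modulo $p$, choosing the class on which $\sum1/\Lambda_v$ is largest. The claim follows from $g_{t,s}\le z_tM_t$.
\end{proof}

\begin{lemma}\label{drift}
If $\gamma<1$, there are an integer $k\ge1$ and constants $h'>0$ and $C_0\ge1$ such that
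\begin{equation}\label{lin}
\E_x|X_k|\le|x|/2+C_0,\qquad\sup_t\E_xe^{h'|X_t|}<\infty\qquad(x\in\mathsf X).
\end{equation}
Moreover, $\sup_t\|X_t^x\|_\nu\le C_\nu|x|$ for every $\nu\ge1$.
\end{lemma}

\begin{proof}
We have $\lambda_{t+1}\le K_0|X_t|$ and $|X_{t+1}|\le|X_t|+m+\lambda_{t+1}+Y_{t+1}$. Let $K=1+m+3K_0$. For $0\le h\le1$, the inequality $e^h-1\le2h$ gives $\E(e^{h|X_{t+1}|}\mid\F_t)\le e^{Kh|X_t|}$. Thus
\begin{equation}\label{crude}
\E_xe^{h|X_t|}\le e^{K^th|x|}\qquad\text{if }0\le K^th\le1.
\end{equation}
For an integer $k\ge2n_0$, to be fixed below, set
\[
\varepsilon=\frac1{8n_0K^k},\qquad\eta=\frac\varepsilon2\Big(\frac{\kappa_0}2\Big)^k,\qquad H=\{|Y_t-\lambda_t|\le\eta|x|\text{ for }1\le t\le k\}.
\]
If the first $t$ inequalities in $H$ hold, induction gives $|X_t|\le K^t|x|$ and $\lambda_{t+1}\le K^{t+1}|x|$. By \eqref{bern}, $P_x(H^c)\le2ke^{-c|x|}$ with $c=\eta^2/(4K^k)$. We show that, for a suitable $k$ and all large $|x|$, we have $|X_k|\le|x|/2$ on $H$.

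Suppose first that $\lambda_t\le\varepsilon|x|$ for $1\le t\le n_0$. Then $|X_{n_0}|\le4n_0\varepsilon|x|$ once $\varepsilon|x|\ge m$. The same induction gives $|X_k|\le4n_0\varepsilon K^k|x|=|x|/2$.

Suppose instead that $\lambda_u>\varepsilon|x|$ for some $1\le u\le n_0$. By (M2), $\lambda_{t+1}\ge\kappa_0\min(\lambda_t,Y_t)$. On $H$, induction gives
\[
\lambda_t\ge(\kappa_0/2)^{t-u}\varepsilon|x|\ge2\eta|x|,\qquad Y_t\ge\lambda_t/2\ge\eta|x|\qquad(u\le t\le k).
\]
If $\eta|x|>r$, then (M1) gives $J_t=m$ for $2n_0\le t\le k$. For these $t$,
\[
\lambda_t\le d_m+\eta|x|+\gamma\max_{1\le j\le n_0}\lambda_{t-j}.
\]
With $D=(d_m+\eta|x|)/(1-\gamma)$, it follows that $\lambda_t\le D+K^{2n_0}\gamma^{\lfloor t/n_0\rfloor-1}|x|$ for $n_0\le t\le k$. Therefore
\[
|X_k|\le m+2n_0\big\{D+\eta|x|+K^{2n_0}\gamma^{\lfloor k/n_0\rfloor-2}|x|\big\}.
\]
Since $\eta\to0$ as $k\to\infty$, we can fix $k$ so that this is at most $|x|/2$ for all large $|x|$.

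Take $h=c/(2K^k)$. By \eqref{crude} and the Cauchy--Schwarz inequality, $\E_x(e^{h|X_k|};H^c)\le(2k)^{1/2}$. Using \eqref{crude} again for bounded $|x|$, we obtain, for some $C\ge1$,
\[
\E_xe^{h|X_k|}\le Ce^{h|x|/2}\qquad(x\in\mathsf X).
\]
Jensen's inequality gives the first part of \eqref{lin}. It also gives $\E_xe^{h|X_{jk}|}\le C^2e^{h|x|}$ for all $j$, by induction. With $h'=h/K^k$, \eqref{crude} now yields $\sup_t\E_xe^{h'|X_t|}\le C^2e^{h|x|}$. Hence $P_x(|X_t|>K^k|x|+w)\le C^2e^{-h'w}$, which proves the moment bounds.
\end{proof}

\begin{lemma}\label{green}
Let $\gamma<1$ and $\nu\ge1$. There are $C$ and $\rho$, depending on $\nu$, such that $\|g_{t,s}\|_\nu\le C|x|^2\rho^{t-s}$ under $P_x$ for $1\le s\le t$.
\end{lemma}

\begin{proof}
We adjust the Lyapunov function by a large constant, a device taken from \citet{HM}. Let $c=2\nu d_0/p$, $w(x)=e^{-c/|x|}$ and $R=4C_0$. Choose $M$ with $e^{-c/R}(M+C_0)<M$, and put $U(x)=M+|x|$. Treating $|x|\le R$ and $|x|>R$ separately in \eqref{lin}, we find
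\[
w\,\mathbf P^kU\le\rho U,\qquad\rho=\max\Big\{e^{-c/R}\frac{M+C_0}M,\ \frac{M+3R/4}{M+R}\Big\}<1.
\]
Iteration gives $\E_x\prod_{j=0}^{n-1}w(X_{jk})\le\rho^nU(x)$. Apply this from time $s+p$, using $w\le1$ and Lemma~\ref{drift}:
\[
\E_x\exp\Big(-c\sum_{v=s+p}^t\frac1{|X_v|}\Big)\le C|x|\rho^{(t-s)/k}.
\]
Now use Lemma~\ref{path} with $z_t=\lambda_t$ and $d=d_0$, noting that $\Lambda_v\le|X_v|$. The Cauchy--Schwarz inequality and $\|\lambda_t\|_{2\nu}\le C|x|$ finish the proof.
\end{proof}

Write $X_t=X_t^x$, $X_t'=X_t^{x'}$ and $W_t=|X_t|+|X_t'|$. A \emph{coupling attempt} started at time $0$ requires that $Y_t=Y_t'=r+1$ for $1\le t\le q$, and that $Y_t=Y_t'$ for $t>q$. Let $\sigma\le\infty$ be the first time at which the requirement fails.

\begin{lemma}\label{attempt}
Let $\gamma<1$ and $R<\infty$. There are $\varepsilon>0$, $C$ and $\rho$ such that, whenever $W_0\le R$,
\[
P(\sigma=\infty)\ge\varepsilon,\qquad P(\sigma=t)\le C\rho^t\quad(t\ge1).
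\]
\end{lemma}

\begin{proof}
For $\lambda,\lambda'\ge d_0$,
\begin{equation}\label{agree}
P\{N_t(\lambda)=N_t(\lambda')=y\}=\pi(y\mid\lambda\wedge\lambda')e^{-|\lambda-\lambda'|}\ge\pi(y\mid\lambda)e^{-|\lambda-\lambda'|(1+y/d_0)}.
\end{equation}
During the first $q$ steps of an attempt that has not failed, the intensities stay in an interval $[d_0,C]$. Hence $P(\sigma>q)\ge\varepsilon_1$ for some $\varepsilon_1>0$, and $W_q\le C$ on $\{\sigma>q\}$.

Let $t>q$. On $\{\sigma\ge t\}$ we have $J_{q+1}=J_{q+1}'=m$ by (M1), so the regimes agree at times $q+1,\dots,t$. By \eqref{vc},
\[
|\lambda_t-\lambda_t'|\le\delta_t:=C\Gamma_{t,q}\qquad\text{on }\{\sigma\ge t\},
\]
where $\Gamma_{t,q}$ is computed along the first chain alone. Thus $P(\sigma=t)\le\E_x\delta_t\le C\rho^t$ by Lemma~\ref{green}.

Put $Z=\sum_{t>q}\delta_t(1+Y_t/d_0)$. Lemmas~\ref{drift} and \ref{green} give $\E_xZ\le C$. Multiply \eqref{agree} over $q<t\le n$ and sum over the common values of the counts. With Jensen's inequality, this gives
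\[
P(\sigma>n\mid\sigma>q)\ge\E_x(e^{-Z}\mid Y_1=\dots=Y_q=r+1)\ge e^{-C/\varepsilon_1}.
\]
Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{null}
Let $T_r=\inf\{t\ge1:Y_t\le r\}$. If $\gamma\ge1$, then $\E_xT_r=\infty$ for every $x\in\mathsf X$.
\end{lemma}

\begin{proof}
Put $b=\sum_jb_{mj}$ and
\[
L_t=\sum_{j=1}^p\Big(\sum_{i\ge j}a_{mi}\Big)\lambda_{t+1-j}+\sum_{j=1}^q\Big(\sum_{i\ge j}b_{mi}\Big)Y_{t+1-j}.
\]
Whenever $J_{t+1}=m$,
\begin{equation}\label{incr}
L_{t+1}-L_t=d_m+(\gamma-1)\lambda_{t+1}+b(Y_{t+1}-\lambda_{t+1}),\qquad\lambda_{t+1}\le d_m+L_t.
\end{equation}
Call a time $t\ge1$ \emph{regular} if $Y_t>r$ and $\lambda_t/2\le Y_t\le K_1\lambda_t$, where $K_1=2+(r+1)/d_0$. At a regular time, $\lambda_{t+1}\ge\kappa_0\lambda_t/2$. So if the $n_0$ times preceding $t$ are regular, then $J_t=m$ and $L_t\le C_1(\lambda_t+Y_t)$ for a constant $C_1$.

The quantity $\E(\lambda_t+Y_t;\,t\text{ irregular}\mid\F_{t-1})$ is a function of $\lambda_t$. It tends to $0$ as $\lambda_t\to\infty$, by \eqref{bern} and the Cauchy--Schwarz inequality. For $\lambda_t\le R$ it is at most $2R$, while $t$ is irregular with conditional probability at least $e^{-R}$. Choosing $R$ large, we obtain a constant $C_2$ with
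\begin{equation}\label{irr}
C_1\E(\lambda_t+Y_t;\,t\text{ irregular}\mid\F_{t-1})\le d_m+C_2P(t\text{ irregular}\mid\F_{t-1}).
\end{equation}

Suppose that $\E_xT_r<\infty$, and let $\zeta\le T_r$ be the first irregular time. The event
\[
H_n=\{Y_t=\max(\lceil\lambda_t\rceil,r+1)\text{ for }1\le t\le n\}
\]
has positive probability. On it, $\zeta>n$, and $L_n$ is a constant which is at least $(n-q)d_m$ by \eqref{incr}. Fix $n\ge n_0$ with $L_n>C_2$, and write $\E'=\E_x(\cdot\mid H_n)$. Then $\E'\zeta<\infty$. Multiplying \eqref{irr} by $1\{\zeta\ge t\}$ and summing over $t>n$ gives
\begin{equation}\label{upper}
\E'L_\zeta\le d_m\E'(\zeta-n)+C_2.
\end{equation}

For a lower bound, let $h>0$ with $hb^2\le1$. For $t\ge n$, on $\{\zeta>t\}$, \eqref{incr} and the Poisson Laplace transform give
\[
\E(e^{-hL_{t+1}}\mid\F_t)\le\exp\{-h(1-hb^2/2)(L_t+d_m)\}.
\]
Put $\psi_h(z)=h^{-1}\{e^{-hz}-e^{-h(1-hb^2/2)(z+d_m)}\}$. Summing over $t$, we get
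\[
h^{-1}(e^{-hL_n}-\E'e^{-hL_\zeta})\ge\E'\sum_{t=n}^{\zeta-1}\psi_h(L_t).
\]
For $z\ge0$ we have $\psi_h(z)\ge-b^2(hz/2)e^{-hz/2}\ge-b^2$, and $\psi_h(z)\to d_m$ as $h\downarrow0$. Since $\E'\zeta<\infty$, Fatou's lemma yields $\E'L_\zeta-L_n\ge d_m\E'(\zeta-n)$. With \eqref{upper}, this contradicts $L_n>C_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The counts and the regime are discrete coordinates of $\mathsf X$, so the update \eqref{model} is continuous and $\mathbf P$ is weakly Feller. Under (b), the averages $n^{-1}\sum_{t\le n}\mathbf P^t(x,\cdot)$ converge weakly, and their limit is therefore invariant. Thus (b) implies (c).

Under (c), take a two-sided stationary chain. Kac's argument gives
\[
\E(T_r;Y_0\le r)=\sum_{n\ge0}P(Y_{-n}\le r,\ Y_t>r\text{ for }-n<t\le0)\le1.
\]
Since $P(Y_0\le r)>0$, some $x$ has $\E_xT_r<\infty$. Lemma~\ref{null} gives (a). From now on assume (a).

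\emph{Part 2.} Let $R=8C_0$ and $S_1=\inf\{t\ge0:W_t\le R\}$. By \eqref{lin}, $\E(W_{t+k}\mid\F_t)\le3W_t/4$ when $W_t>R$. So $P(S_1>jk)\le(3/4)^jW_0$, and $\E e^{\eta S_1}\le CW_0$ for small $\eta>0$.

Start a coupling attempt at $S_1$. If the attempt started at $S_i$ fails, let $S_{i+1}$ be the first time, at or after the failure, with $W_t\le R$, and start a new attempt there. If it never fails, put $S_{i+1}=S_{i+2}=\dots=\infty$. For $W_0\le R$ and small $\eta$, Lemmas~\ref{drift} and \ref{attempt} give
\[
\E(e^{\eta S_2};\sigma<\infty)\le C\sum_te^{\eta t}\|W_t\|_2P(\sigma=t)^{1/2}\le C.
\]
By H\"older's inequality, $\E(e^{\eta S_2/\nu};\sigma<\infty)\le C^{1/\nu}(1-\varepsilon)^{1-1/\nu}$. For large $\nu$ this bound is a number $\kappa<1$. Replace $\eta$ by $\eta/\nu$.

Almost surely some attempt never fails; let $S$ be its starting time. For arbitrary $x,x'$, the strong Markov property gives
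\[
\E e^{\eta S}\le\sum_{i\ge1}\E(e^{\eta S_i};S_i<\infty)\le CW_0/(1-\kappa).
\]
As $T\le S+q$, we obtain $P(T\ge n)\le CW_0\rho^n$.

Next let $n\ge2n_0$ and $u=\lfloor n/2\rfloor$. Applying \eqref{vc} on $\{T\le u-q\}$ gives
\[
|X_n-X_n'|\le K_0W_u\sum_{j=0}^{p-1}\Gamma_{n-j,u}+W_n1\{T>u-q\}.
\]
By the Cauchy--Schwarz inequality and Lemmas~\ref{drift} and \ref{green}, the right side has expectation at most $CW_0^3\rho^n$. Smaller $n$ are covered by Lemma~\ref{drift}.

\emph{Part 1.} Let $X_t^{(n)}$ be the chain started from a fixed $x$ at time $-n$. Conditioning at time $-n$ and using part 2 gives $\E|X_t^{(n+1)}-X_t^{(n)}|\le C|x|^3\rho^{t+n}$. So $X_t^{(n)}$ converges a.s.\ to a limit $X_t^*\in\mathsf X$. This limit is a fixed function of $(N_t,N_{t-1},\dots)$, and is thus stationary and ergodic. It satisfies \eqref{model} by continuity. Also $Y_t^*=N_t(\lambda_t^*)$, because $N_t$ is independent of $\lambda_t^*$ and so a.s.\ has no jump there. The law $\mu$ of $X_0^*$ is therefore invariant. It has an exponential moment by \eqref{lin} and Fatou's lemma. Part 2 now gives
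\begin{equation}\label{close}
|X_t^x-X_t^*|\to0\quad\text{a.s., for every }x.
\end{equation}
Hence $\mathbf P^t(x,\cdot)\to\mu$ weakly for every $x$, and $\mu$ is the only invariant law.

\emph{Part 3.} Given the stationary past up to time $0$, with $X_0^*=x$, the law of $(Y_t^*)_{t\ge n}$ is that of $(Y_t^x)_{t\ge n}$. By part 2, its total variation distance from the unconditional law is at most $C\rho^n\int(|x|+|x'|)^3\mu(dx')$. Integrate over $x$.

\emph{Statement (b) and part 4.} By conditioning, it suffices to consider a fixed initial state. The ergodic theorem and \eqref{close} show that the empirical distributions of $\{X_t^x\}$ converge weakly to $\mu$ a.s., which is (b). Since $e^{h|X_t^x|}/e^{h|X_t^*|}\to1$, the empirical means of $e^{h|\cdot|}$ also converge to $\mu(e^{h|\cdot|})$. This continuous function is therefore uniformly integrable under the empirical distributions, and so is $\phi$. The continuous mapping theorem completes the proof.
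\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Model \eqref{first} satisfies Definition~\ref{def} with $\gamma=a_2+b_2$. An initial law for $\lambda_0$, together with $Y_0=N_0(\lambda_0)$ and any $J_0$, is an initial law for $X_0$. If it is invariant for $\{\lambda_t\}$, then $\{X_t\}_{t\ge1}$ is stationary. Conversely, the first marginal of an invariant law of $\{X_t\}$ is invariant for $\{\lambda_t\}$. Now apply Theorem~\ref{main}.
\end{proof}

\subsection{Proof of Theorem~\ref{tail}}
\begin{proof}
The function $\varphi(h)=a_2h+e^{b_2h}-1$ is strictly convex and superlinear, with $\varphi(0)=0$ and $\varphi'(0)<1$. So $h_2$ exists, $\varphi(h)<h$ on $(0,h_2)$, and $\varphi'(h_2)>1$. For $0<h<\min(h_1,h_2)$,
\[
\E(e^{h\lambda_1}\mid\lambda_0=\lambda)\le C(1+\lambda)^re^{(a_1h-1)\lambda}+e^{hd_2}e^{\varphi(h)\lambda}\le\tfrac12e^{h\lambda}+C.
\]
Thus $\E e^{h\lambda_t}$ stays bounded from a fixed initial value. By weak convergence, it is finite under the stationary law.

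Now let $h=\min(h_1,h_2)$, and put
\[
Q(\lambda)=e^{-h\lambda}\E(e^{h\lambda_1};\lambda_1\ge\lambda\mid\lambda_0=\lambda).
\]
If $h=h_1$, the event $\{Y_0=0\}$ alone gives $Q(\lambda)\ge e^{hd_1}$. If $h=h_2$, exponential tilting gives
\[
Q(\lambda)\ge e^{hd_2}P(Y'>r,\ a_2\lambda+b_2Y'\ge\lambda),\qquad Y'\sim\mathrm{Poisson}(\lambda e^{b_2h}).
\]
This probability tends to $1$ as $\lambda\to\infty$, because $a_2+b_2e^{b_2h}=\varphi'(h_2)>1$. In both cases $Q\ge\kappa>1$ on some interval $(R,\infty)$. By stationarity, $I=\E(e^{h\lambda_0};\lambda_0>R)$ satisfies $I\ge\kappa I$. Since $b_2>0$ and the counts are unbounded, $I>0$. Hence $I=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{cons}}

From here on, $\{(\lambda_t,Y_t)\}_{t\in\mathbb Z}$ is the stationary process at the true parameter. By part 2 of Theorem~\ref{main}, the observed counts agree with $Y_t$ for all large $t$. So there is an a.s.\ finite time $u$ after which $\tilde\lambda_t$ obeys the recursion driven by the stationary counts.

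Fix $\br\in\mathcal R$ and omit it from the notation. Compute the regimes from $\br$ and $\{Y_t\}$, and let $g_{t,s}(\theta)$ be the corresponding weights. Define
\begin{equation}\label{series}
c_t(\theta)=d_{J_t}+\sum_jb_{J_t,j}Y_{t-j},\qquad\lambda_t(\theta)=\sum_{s\le t}g_{t,s}(\theta)c_s(\theta)\in(0,\infty].
\end{equation}
This stationary ergodic sequence satisfies \eqref{model} with parameter $(\br,\theta)$. At the true parameter, Lemma~\ref{green} and the moments of $\mu$ give
\begin{equation}\label{statgreen}
\|g_{t,s}(\theta^0)\|_\nu\le C_\nu\rho_\nu^{t-s}\qquad(\nu\ge1),
\end{equation}
with $\rho_\nu<1$. Sending the initial time to $-\infty$ in \eqref{vc} then shows that $\lambda_t(\theta^0)=\lambda_t$ when $\br=\br^0$.

Each $g_{t,s}$ is a polynomial in $\theta$ with nonnegative coefficients and degree at most $t-s$. Hence, for $\delta>0$ and real or complex $\vartheta$,
\begin{equation}\label{poly}
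|g_{t,s}(\vartheta)|\le e^{\delta(t-s)}g_{t,s}(\theta)\qquad\text{if }|\vartheta_j|\le e^\delta\theta_j\text{ for all }j.
\end{equation}

\begin{lemma}\label{dich}
Let $\theta\in\mathcal D$. Either $\lambda_t(\theta)=\infty$ a.s., or there is $\delta>0$ such that, a.s., $\lambda_t(e^\delta\theta)<\infty$ for every $t$ and $\lim_{t\to\infty}g_{t,s}(e^\delta\theta)=0$ for every $s$.
\end{lemma}

\begin{proof}
If $\lambda_t(\theta)=\infty$, then $\lambda_{t+1}(\theta)=\infty$. By ergodicity, this event has probability $0$ or $1$. Suppose the probability is $0$. Apply Lemma~\ref{path} to $z_t=\lambda_t(\theta)$, with $d$ the smallest intercept in $\theta$, and put $\kappa=(d/p)\E(1/\Lambda_0)>0$.

The stationary increments $\log(\Lambda_t/\Lambda_{t-1})$ are bounded above by the integrable variables $\log\{C(1+Y_{t-1}+\dots+Y_{t-q})\}$. So $t^{-1}\log\Lambda_t$ has an a.s.\ limit as $t\to\infty$. The limit is $0$, because stationarity gives convergence to $0$ in probability. Lemma~\ref{path} and the ergodic theorem now give, a.s.,
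\[
\limsup_{t\to\infty}t^{-1}\log g_{t,s}(\theta)\le-\kappa,\qquad\limsup_{s\to-\infty}|s|^{-1}\log g_{t,s}(\theta)\le-\kappa.
\]
Also $c_s(\theta)=o(|s|)$ a.s., since it is stationary and integrable. By \eqref{poly}, any $\delta\in(0,\kappa)$ will do.
\end{proof}

\begin{lemma}\label{indep}
Assume (A2)(ii) and let $y\in\N$. If
\[
\alpha_0+\sum_{j=1}^p\alpha_j\lambda_{t-j}+\sum_{j\le q,\,j\ne\tau}\beta_jY_{t-j}=0\quad\text{a.s.\ on }\{Y_{t-\tau}=y\},
\]
then all the constants $\alpha_j$ and $\beta_j$ vanish.
\end{lemma}

\begin{proof}
By stationarity, there is $x$ such that the relation holds $P_x$-a.s.\ for all $t>n_0$. Every finite string of counts has positive probability. So the relation holds for every string $(y_1,\dots,y_{t-1})$ with $y_{t-\tau}=y$.

Fix $j\ge1$ with $j\ne\tau$, and take $t>j+n_0$. Choose a string whose entries other than $y_{t-\tau}$ all exceed $r^0_{m-1}$. Then $J_v=m$ for $t-j<v<t$. For $v<t$, raising $y_{t-j}$ by one therefore raises $\lambda_v$ by the coefficient of $z^{v-t+j}$ in the power series $B/A$.

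Put $\alpha(z)=\sum_{i=1}^p\alpha_iz^i$ and $\beta(z)=\sum_{i\le q,\,i\ne\tau}\beta_iz^i$. Comparing the two strings shows that the coefficient of $z^j$ in $\alpha B/A+\beta$ is zero. This holds for every $j\ne\tau$, so $\alpha B=(cz^\tau-\beta)A$ for some constant $c$. By (A2)(ii), $A$ divides $\alpha$. But $\deg\alpha\le p=\deg A$, $\alpha(0)=0$ and $A(0)=1$, so $\alpha=0$. Then $\beta=cz^\tau$ forces $\beta=0$, and finally $\alpha_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cons}]
\emph{Identification.} Suppose that $\lambda_t(\theta)=\lambda_t$ a.s.\ for a candidate $(\br,\theta)$. Let $f(y)=f_i(y)$ for $r_{i-1}<y\le r_i$, and define $f^0$ in the same way from the true parameter. Subtracting the two recursions and using Lemma~\ref{indep} gives $f=f^0$ on $\N$.

By (A2)(i) and (iii), the second difference $f^0(y+1)-2f^0(y)+f^0(y-1)$ is nonzero at the $2(m-1)$ distinct points $r_i^0$ and $r_i^0+1$, $1\le i<m$. The second difference of $f$ vanishes outside the points $r_i$ and $r_i+1$, $1\le i<m$. Hence $\br=\br^0$. Each regime contains two integers, so $\theta=\theta^0$.

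\emph{Convergence.} We follow the method of \citet{Wald}. Put $l(y,z)=y\log z-z$ and $l(y,\infty)=-\infty$, so that $l(y,z)\le y^2$. Fix $(\br,\theta)\ne(\br^0,\theta^0)$. Let $U_\delta$ be the set of $\vartheta$ with $e^{-\delta}\theta<\vartheta<e^\delta\theta$ coordinatewise, and define the interval
\[
I_t^\delta=\Big[\sum_{t-1/\delta\le s\le t}g_{t,s}(e^{-\delta}\theta)c_s(e^{-\delta}\theta),\ \ \lambda_t(e^\delta\theta)+\delta\Big]\subset(0,\infty].
\]
For small $\delta$, a.s.\ for all large $t$, we have $\tilde\lambda_t(\vartheta)\in I_t^\delta$ for every $\vartheta\in U_\delta$. The lower bound holds because all terms in \eqref{vc} are nonnegative. The upper bound is trivial in the first case of Lemma~\ref{dich}. In the second case it holds because the last term of \eqref{vc} tends to $0$ uniformly on $U_\delta$.

In both cases $I_t^\delta$ decreases to $\{\lambda_t(\theta)\}$ as $\delta\downarrow0$, by monotone and dominated convergence. The ergodic theorem and monotone convergence give
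\[
\limsup_n\sup_{\vartheta\in U_\delta}\frac1n\tilde\ell(\br,\vartheta)\le\E\sup_{z\in I_0^\delta}l(Y_0,z)\ \downarrow\ \E\,l(Y_0,\lambda_0(\theta))\qquad(\delta\downarrow0).
\]
Conditioning on the past, the limit equals $\E\,l(\lambda_0,\lambda_0(\theta))$. The function $l(\lambda_0,\cdot)$ has its unique maximum at $\lambda_0$. By identification, the limit is strictly less than the finite number $l^*=\E\,l(\lambda_0,\lambda_0)$.

At the true parameter $\tilde\lambda_t-\lambda_t\to0$ a.s., so $n^{-1}\tilde\ell(\br^0,\theta^0)\to l^*$ a.s. The complement in $\mathcal R\times\mathcal D$ of an open neighbourhood of $(\br^0,\theta^0)$ is compact. It is covered by finitely many sets $\{\br\}\times U_\delta$ on which the upper limit above is less than $l^*$. Hence the maximizer eventually lies in the neighbourhood.
\end{proof}

\subsection{Proof of Theorem~\ref{clt}}
\begin{proof}
By Theorem~\ref{cons}, $\hat\br=\br^0$ eventually, so we fix $\br=\br^0$. Take $\nu=8$ in \eqref{statgreen}, and choose $\delta>0$ and $\rho$ with $e^\delta\rho_8<\rho<1$. Let $\mathcal P$ be the complex polydisc $\{\vartheta:|\vartheta_j|<e^\delta\theta_j^0\text{ for all }j\}$. By \eqref{poly},
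\[
\sum_{s\le t}\sup_{\mathcal P}|g_{t,s}c_s|\le\sum_{s\le t}e^{\delta(t-s+1)}g_{t,s}(\theta^0)c_s(\theta^0)\in L_4.
\]
So $\lambda_t(\cdot)$ is a.s.\ holomorphic on $\mathcal P$, with supremum in $L_4$.

After time $u$, the difference $\tilde\lambda_t-\lambda_t(\cdot)$ solves the homogeneous recursion. The identity \eqref{vc} is algebraic and holds for complex parameters. Moreover, $\sum_{t\ge s}\rho^{-t}e^{\delta t}g_{t,s}(\theta^0)$ has finite mean for each $s$, so a.s.\ it is finite for all $s$. Hence
\[
\sup_{\vartheta\in\mathcal P}|\tilde\lambda_t(\vartheta)-\lambda_t(\vartheta)|=O(\rho^t)\quad\text{a.s.}
\]
Let $V\subset\mathcal P\cap\mathcal D$ be a closed real ball centred at $\theta^0$. By Cauchy's estimates, the first two derivatives of $\lambda_t(\cdot)$ have suprema over $V$ in $L_4$. They differ from those of $\tilde\lambda_t$ by $O(\rho^t)$ a.s., uniformly on $V$. Both intensities are bounded below on $V$ by a positive constant.

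For $\ell_t(\theta)=l(Y_t,\lambda_t(\theta))$ we have
\[
\frac{\partial\ell_t}{\partial\theta}=\Big(\frac{Y_t}{\lambda_t}-1\Big)\frac{\partial\lambda_t}{\partial\theta},\qquad
\frac{\partial^2\ell_t}{\partial\theta\partial\theta^\intercal}=\Big(\frac{Y_t}{\lambda_t}-1\Big)\frac{\partial^2\lambda_t}{\partial\theta\partial\theta^\intercal}-\frac{Y_t}{\lambda_t^2}\frac{\partial\lambda_t}{\partial\theta}\frac{\partial\lambda_t}{\partial\theta^\intercal}.
\]
These two expressions, and the integrand defining $G$, are continuous on $V$ with integrable suprema. Replacing them by their versions computed from the data produces errors that are a.s.\ summable in $t$, uniformly on $V$, because integrable stationary factors are $o(t)$. The uniform ergodic theorem and consistency therefore give $\widehat G\to G$ a.s. They also give $n^{-1}\partial^2\tilde\ell/\partial\theta\partial\theta^\intercal\to-G$ a.s., uniformly on the segment from $\theta^0$ to $\hat\theta$.

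At $\theta^0$, the terms $\partial\ell_t/\partial\theta$ are stationary ergodic martingale differences with covariance $G$. By the central limit theorem for such sequences \citep{Bill}, $n^{-1/2}\partial\tilde\ell(\br^0,\theta^0)/\partial\theta\xrightarrow{d}N(0,G)$.

It remains to show that $G$ is nonsingular. If $w^\intercal Gw=0$, then $w^\intercal\partial\lambda_t(\theta^0)/\partial\theta=0$ a.s.\ for all $t$. Split $w$ into blocks $w^{(i)}$ like $\theta$. Differentiating \eqref{model} gives
\[
(1,\lambda_{t-1},\dots,\lambda_{t-p},Y_{t-1},\dots,Y_{t-q})\,w^{(J_t)}=0\quad\text{a.s.}
\]
Lemma~\ref{indep}, applied to two values of $y$ in each regime, yields $w=0$. A Taylor expansion of the score equation at $\theta^0$ now proves the theorem.
\end{proof}

\end{document}
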